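# Metric Bus Evacuation with Capacitated Shelters: Below Factor Two for One Bus, and Asymptotically for Every Fleet

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evacuation of a region by buses that start at a common depot and shuttle between collection points and capacitated shelters. Return trips take their true travel times, and shelters may have spare capacity, so that the choice of shelters is part of the routing problem. Travel times are symmetric and satisfy the triangle inequality. Our algorithms are deterministic and polynomial in the input size and the number of bus loads.

We compute a closed evacuation tour whose length is within a factor $2-1/5000$ of the optimum. Cutting this tour yields, for every number of buses, an evacuation time of at most $(2-1/5000)C^*+4D$, where $C^*$ is the optimal time and $D$ is the largest distance in the instance. For one bus we obtain the factor $2-1/15000$ without an additive term. For arbitrary fleets, a short separate argument gives the factor 5. The best previously published factor known to us is 10.2.

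## 1 Introduction

When a district has to be cleared, residents without a car depend on buses. Bish [Bis11] formulated the resulting scheduling task, now called the bus evacuation problem. Exact algorithms are given in [GGH13], and robust versions are studied in [GG14, GDT13].

Goerigk, Deghdak and T'Kindt [GDT13] compute a first-stage schedule that may contain empty trips and can be adapted with few modifications. In their model, the time to return from a shelter does not depend on the next collection point. They name true return times as the first extension to consider. This extension turns their scheduling problem into a routing problem, for which few guarantees are known even when all data are certain. Pedrosa and Schouery [PS18] give a 10.2-approximation, and a 4.2-approximation for unlimited shelters.

Suppose that there is one bus, that it drives a closed tour, and that the total capacity equals the demand. Then the problem is the bipartite traveling salesman problem. Anily and Hassin [AH92] gave a 2.5-approximation for it. Matroid intersection gives the factor 2 [CM99, FKTV98], which is the best published factor we know. For vehicles that carry several loads, see [HZ26].

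Evacuation instances usually have spare capacity, and this creates two further difficulties. First, an optimal tour may stay far from a shelter that an algorithm has chosen, so the usual bound on parity correction fails. Second, a bus that enters a previously unused shelter must also leave it, so two changes to an assignment have to be made together. In this work we overcome both difficulties and obtain a factor below 2 for arbitrary capacities.

The algorithm has two stages. It first computes a connected plan that contains an assignment of loads to shelters. It then applies a few modifications, taken from a linear programming solution, that make some connections of the plan superfluous. The main step is to construct modifications that cross every cut of the plan often enough. We use splitting off [Lov79, BGJS99] for this purpose. Decomposing a fractional solution by splitting off vertices and restoring them is an idea from [BFJ95, BN23].

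**Contributions and overview.** Section 2 introduces the metric model and states the main theorem, a $(2-1/5000)$-approximation for closed tours. Section 3 describes first-stage plans and their completion to tours. The modifications are constructed in Section 4, and Section 5 presents and analyzes the algorithm. In Section 6 we derive the bounds on the evacuation time. For two or more buses, the factor below 2 holds only up to an additive term. We do not treat uncertain demands or travel times. Section 7 lists open questions.

## 2 The Bus Evacuation Problem with Return Trips

There are $l_i$ bus loads of evacuees at collection point $i$, and shelter $j$ has room for $u_j$ bus loads. A fleet of $B$ buses waits at a depot $o$. We put $n=\sum_i l_i$ and assume $\sum_j u_j\ge n\ge 2$, $u_j\le n$ and $B\le n$.

We replace collection point $i$ by $l_i$ *loads* and shelter $j$ by $u_j$ *slots*. Let $L$ be the set of loads and $P$ the set of slots. The travel times $c$ on $L\cup P\cup\{o\}$ are nonnegative, rational and symmetric, and they satisfy the triangle inequality. Distinct points may have distance zero. Throughout, *polynomial* means polynomial in the input size and in $n$, which is the number of trips that a schedule has to list.

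A *route* starts at $o$, visits loads and slots alternately, and ends at a slot. A *schedule* consists of at most $B$ routes that together visit every load exactly once and every slot at most once. Its *evacuation time* is the length of its longest route. We write $C^*$ for the optimal evacuation time.

A *tour* is a cyclic sequence that alternates between loads and slots and visits all $n$ loads and $n$ distinct slots. It does not involve the depot. We write $\mathrm{OPT}$ for the length of a shortest tour.

**Example 1.** *On a line, place loads at 0 and 6, and slots at $-1$, 3, 3 and 7. The cheapest assignment uses the two outer slots and leads to a tour of length 16. The optimal tour uses the two middle slots and has length 12. If the middle shelter has only one slot, the optimum is 14.*

**Theorem 2.** *For metric travel times and arbitrary shelter capacities, a tour of length at most $(2-1/5000)\,\mathrm{OPT}$ can be computed in deterministic polynomial time.*

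Let $G$ be the complete bipartite graph on $L$ and $P$, with edge set $E$. We identify multisets of edges with vectors. For a vertex set $W$, let $\delta(W)$ be the set of edges leaving $W$.

A *$Q$-join* is an edge set whose odd-degree vertices are exactly those of $Q$. We use the theorem of Edmonds and Johnson [EJ73]: for $|Q|$ even, a shortest $Q$-join can be found in polynomial time, and its length is at most $c(y)$ for every $y\ge0$ with $y(\delta(W))\ge1$ whenever $|W\cap Q|$ is odd. For network flows, weighted matroid intersection and the ellipsoid method we refer to [Sch03].

## 3 Plans and Their Completion

### 3.1 From Graphs to Tours

It is convenient to direct both loaded and empty trips from the load to the slot. A tour then sends two units of flow out of every load. The first lemma is a converse. Cycles are merged at common vertices in a similar way in [HZ26].

**Lemma 3.** *Let $\vec H$ be an orientation of a connected multiset of edges of $G$. Assume that every load has net outflow 2 and every slot has net inflow 0 or 2. Then a tour of length at most $c(\vec H)$ can be computed in time polynomial in the size of $\vec H$.*

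*If $(r,b)$ is an arc into a slot of net inflow 2, and the other arcs are connected, then $r$ and $b$ can be made consecutive on this tour.*

*Proof.* Decompose $\vec H$ into directed cycles and $2n$ directed paths from loads to slots. By connectivity, we can splice the cycles into the paths. We obtain $2n$ walks, two starting at each load and two ending at each of $n$ slots. Regard each walk as an edge between its ends. These edges form disjoint cycles.

If there are several cycles, then by connectivity two walks from different cycles share a vertex. Exchanging their parts after this vertex merges the two cycles. When only one cycle is left, we shortcut each walk.

For the second claim, take the arc $(r,b)$ as one of the walks and decompose the other arcs. As these are connected, the arc $(r,b)$ is never needed in a splice or an exchange. □

The next lemma shows that parity and flow can be treated separately. Its rounding argument is the one known for the windy postman problem on Eulerian graphs [Win89].

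**Lemma 4.** *Let $H$ be a connected multiset of edges of $G$ that covers all loads and has only even degrees. Let $f\in\mathbb R^E$ satisfy $f(\delta(r))=2$ for all $r\in L$ and $f(\delta(b))\le2$ for all $b\in P$. From $H$ one can compute, in time polynomial in its size and that of the instance, a tour of length at most*
$$\sum_{e\in E}c_e\max\{|f_e|,H_e\}.$$

*Proof.* Read $f$ as a flow, with positive values directed from loads to slots. Decompose it into paths and cycles, and delete the cycles and all paths that start at a slot. No value $|f_e|$ increases. Afterwards $0\le f(\delta(b))\le2$ and $|f_e|\le2n$.

Now minimize $\sum_e c_e\max\{|g_e|,H_e\}$ subject to
$$g(\delta(r))=2,\qquad 0\le g(\delta(b))\le2,\qquad |g_e|\le H_e+2n.$$
The vector $f$ is feasible. Let $\varphi$ be the net flow of an Eulerian orientation of $H$. It is a circulation with $\varphi_e\equiv H_e\pmod 2$. The substitution $g=\varphi+2z$ gives a minimum cost flow problem in $z$ with convex piecewise linear costs, in which all bounds and breakpoints are integers. Hence we can find an optimum with integral $z$.

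For this optimum, $g_e\equiv H_e\pmod2$, and every slot has net inflow 0 or 2. Take $\max\{|g_e|,H_e\}$ copies of each edge $e$ and orient them so that the net flow is $g_e$. The result contains $H$ and every edge touches a load, so it is connected. Apply Lemma 3. □

### 3.2 First-Stage Plans

Let $\mu$ be the length of a shortest matching $M^*$ that covers all loads. A tour consists of two such matchings, so
$$\eta:=\mathrm{OPT}-2\mu\ge0.$$
By linear programming duality, we can compute numbers $\pi_r$ for $r\in L$ and $\pi_b\ge0$ for $b\in P$ such that $\mu=\pi(L)-\pi(P)$ and all *reduced costs* $\bar c_{rb}=c_{rb}-\pi_r+\pi_b$ are nonnegative. If $z\in\mathbb R^E$ has degree $q$ at every load, then
$$c(z)=q\mu+\bar c(z)+\sum_{b\in P}\pi_b\bigl(q-z(\delta(b))\bigr).\tag{1}$$

**Definition 5.** *A* link *is a path $r,b,r'$ in $G$ between two distinct loads. A* plan *is a set of $n$ links with distinct slots that connects all loads.*

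Every tour is a plan. Regard links as edges on $L$. The plans are then the common independent sets of size $n$ of two matroids: the link sets with at most one cycle, and the link sets with distinct slots. So we can minimize any linear weight over plans. This is the construction of [CM99, FKTV98], adapted to optional slots.

Let $T$ be a plan with slot set $S$. It contains exactly one cycle, so its links can be oriented with one link leaving every load. If the link with slot $b$ leaves the load $r_b$, we call $r_bb$ the *own edge* of $b$. The other edge of this link is its *second edge*, and we denote its length by $a_b$. The own edges form a matching $M$ that covers $L$.

The next bound uses parity correction as in [Chr76, Ser78].

**Lemma 6.** *A tour of length at most $2\,\mathrm{OPT}-\eta/2$ can be computed in polynomial time.*

*Proof.* Let $T$ be a shortest plan, so that $c(T)\le\mathrm{OPT}$. Its odd-degree vertices are loads. They cut an optimal tour into an even number of parts, and taking every other part gives a join. So a shortest join $J$ for these vertices has $c(J)\le\mathrm{OPT}/2$. Apply Lemma 4 to $H=T+J$ and $f=M+M^*$. As $M\le H$, the tour has length at most $\frac32\mathrm{OPT}+\mu=2\,\mathrm{OPT}-\eta/2$. □

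It remains to deal with instances where $\eta$ is small. Define the *excess* of a plan by
$$\mathrm{ex}(T)=\bar c(T)+\pi(P\setminus S).$$
By (1) with $q=2$, an optimal tour has excess at most $\eta$. Up to a constant, the excess is a linear function of the links.

From now on, $T$ is a plan that minimizes $c(T)+1.1\,\mathrm{ex}(T)$. We put $m=c(M)$ and $t=\sum_{b\in S}a_b$, so that $c(T)=m+t$. The choice of $T$, and (1) with $q=1$, give
$$c(T)\le\mathrm{OPT}+1.1\,\eta-1.1\,\mathrm{ex}(T),\qquad m\le\frac{\mathrm{OPT}-\eta}{2}+\mathrm{ex}(T).\tag{2}$$
Slots outside $S$ are called *free*.

## 4 Modifications of a Plan

The plan $T$ together with the flow $2M$ and a join costs about $2m+t+\mathrm{OPT}/2$. For $\eta=0$ this may be $2\,\mathrm{OPT}$. We will reroute some of the flow at almost no cost, so that its new edges can replace second edges of $T$.

### 4.1 The Linear Program

Consider the following relaxation of the tour problem:

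$$
\begin{aligned}
(LP)\qquad \min\ & c(x)\\
& x(\delta(r))=2 && \forall r\in L\\
& x(\delta(b))\le2 && \forall b\in P\\
& x(\delta(W))\ge2 && \forall W\subseteq L\cup P \text{ with } \emptyset\ne W\cap L\ne L\\
& x\ge0.
\end{aligned}
$$

The cut constraints do not force any slot to be visited. They can be separated by minimum cut computations, so we can find an optimal solution $x^*$ in polynomial time.

Let $k$ be the smallest power of two with $k\ge10^6|E|$. Put $\sigma=|E|/k\le10^{-6}$ and $h=k-|E|=(1-\sigma)k$. By total unimodularity, each entry of $kx^*/2$ can be rounded up or down so that load degrees remain $k$, slot degrees remain at most $k$, and the cost does not increase. Multiplying by $2/k$ gives a vector $x$ with the following properties:

- $c(x)\le\mathrm{OPT}$, and all entries of $kx$ are even integers;
- $x(\delta(r))=2$ for all loads, and $d_b:=x(\delta(b))\le2$ for all slots;
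- $kx(\delta(W))\ge2h$ whenever $W$ separates two loads.

### 4.2 Pairing Edges

Suppose that the edges at every vertex of a multigraph are divided into two classes of equal size. A *pairing* matches, at every vertex, the edges of one class with those of the other. By continuing each edge with its partner, a pairing decomposes the graph into closed trails.

**Lemma 7.** *Let a loopless multigraph with such classes have terminals $r_1,\dots,r_n$. Assume that every cut that separates two terminals has at least $2h$ edges. Then one can compute in polynomial time a pairing with the following property. For every $j\ge2$, there are at least $2h$ edges at $r_j$ such that the trail leaving $r_j$ along this edge reaches one of $r_1,\dots,r_{j-1}$ before it returns to $r_j$.*

*Proof.* To *detach* two edges at a vertex $s$ means to move their ends from $s$ to a new vertex of degree two. We first show that, at a non-terminal $s$, we can detach one edge of each class and keep the cut condition. This step is a version of the splitting theorems in [Lov79, BGJS99], and we include its proof.

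Write $d(X)$ for the number of edges leaving $X$. All these numbers are even. Call $X$ *tight* if it separates two terminals, $s\notin X$, and $d(X)=2h$. Detaching $sv$ and $sv'$ lowers a cut only if $v$ and $v'$ both lie on the side opposite to $s$, and then it lowers the cut by two. So the condition can fail only if a tight set contains both $v$ and $v'$.

Fix an edge $sv$ of the first class, and let $X$ and $Y$ be tight sets containing $v$. Suppose that $X\cap Y$ contains no terminal, or that $X\cup Y$ contains all terminals. Then both $X\setminus Y$ and $Y\setminus X$ separate terminals. The edge $sv$ joins $X\cap Y$ to the complement of $X\cup Y$, so
$$4h=d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X)+2\ge4h+2,$$
a contradiction. Hence $X\cap Y$ and $X\cup Y$ both separate terminals, and $X\cup Y$ is tight by submodularity.

If no tight set contains $v$, any partner will do. Otherwise there is a unique maximal tight set $X$ containing $v$. Since $d(X\cup\{s\})\ge2h=d(X)$, at most half of the edges at $s$ lead into $X$. One of them is $sv$, so some edge of the second class does not lead into $X$. This edge is a suitable partner. We can find it by minimum cut computations.

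We use this step to pair all edges at all non-terminals. Then, for $j=n,\dots,1$, we remove $r_j$ from the set of terminals and pair its edges in the same way. Just before $r_j$ is removed, the cut condition holds for $r_1,\dots,r_j$, and all other vertices have degree at most two. For $j\ge2$, at least $2h$ of the paths that start at $r_j$ and run through vertices of degree two must therefore end at an earlier terminal. Later steps do not change these paths. □

### 4.3 Constructing the Modifications

Number the loads $r_1,\dots,r_n$ arbitrarily. Form a multigraph with $kx_e$ *new* copies of every edge $e\in E$ and $2k$ *old* copies of every edge of $M$. We define the classes as follows.

- At a load, the classes are the new and the old edges.
- At $b\in S$, one class consists of all $kd_b$ new edges and $k-kd_b/2$ old edges. The other class consists of the remaining old edges.
- At a free slot, the edges are divided into two halves arbitrarily.

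Apply Lemma 7 with the loads as terminals. There are three kinds of pairs at slots:

- a *start* consists of two old edges at a slot in $S$;
- an *inner connection* consists of a new and an old edge at a slot in $S$;
- an *end connection* consists of two new edges at a free slot.

A connection *joins* the two loads on its edges, which may coincide. It *crosses* a set $U\subseteq L$ if exactly one of these loads lies in $U$. Consecutive loads on a trail are either equal or joined by a connection.

The *weight* of an inner connection at $b$ is
$$p_b=(1-d_b/2)\,a_b,$$
and the weight of an end connection is zero. The weight will pay for parity correction at $b$.

Direct the new edges from loads to slots and the old edges from slots to loads. Cut the closed trails at all starts and end connections. This leaves *directed trails*, each of which is closed or runs from a slot in $S$ to a free slot. Two directed trails that meet in an end connection are called *twins*.

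Next we perform *cleaning steps* $j=1,\dots,n$, in this order. In step $j$, as long as some directed trail visits $r_j$ twice, we exchange the partners at these two visits. This splits off a closed directed trail. Cleaning changes no connection, and an open trail keeps its first and last edge. In the end, all directed trails are paths or cycles that visit every load at most once.

Call $b\in S$ *light* if $d_b\le7/4$, and *heavy* otherwise. The *tail* of a path is its part from its last light slot onwards. If the path has no light slot, its tail is the whole path. All inner connections of a tail are at heavy slots.

**Definition 8.** *Each of the resulting paths and cycles is a* single modification*, and it* offers *its inner connections. If the tails of two twins have no load in common, their union is a* double modification*, and it* offers *their end connection. To* apply *a modification to a flow means to add its new edges and subtract its old edges.*

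**Example 9.** *Let $b,b'\in S$ have the own edges $rb$ and $r'b'$, and let $b^*$ be free. Twins $b,r,b^*$ and $b',r',b^*$ form a double modification. Applied to $2M$, it moves one unit of $r$ and one unit of $r'$ to $b^*$. If the four edges have the same length, the cost of the flow does not change. The flow now connects $r$ and $r'$, so a second edge of $T$ can be saved. Neither path has this effect on its own.*

We now show that modifications are cheap, and that many of them cross any given cut.

**Lemma 10.** *There are numbers $\hat c(\Gamma)\ge0$ such that applying the modification $\Gamma$ to a flow $f$ increases $c(f)$ by at most $\hat c(\Gamma)$. These numbers sum to at most $k\eta$ over all single modifications, and to at most $8k\eta$ over all double modifications.*

*Proof.* Let $\hat c(\Gamma)$ be the reduced cost of the new edges of $\Gamma$, plus $\pi_b$ for each of its paths or tails that begins at $b$. At a load $r$, an old edge $rb$ is replaced by a new edge $rb'$. This changes the cost by $\bar c_{rb'}-\bar c_{rb}+\pi_b-\pi_{b'}$. The values $\pi_b$ telescope and are nonnegative, as are the reduced costs. This proves the first claim.

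Exactly $k(2-d_b)$ paths begin at $b\in S$. By (1), the sum over the single modifications is at most
$$k\,\bar c(x)+k\sum_{b\in P}(2-d_b)\pi_b=k\,(c(x)-2\mu)\le k\eta.$$
The tails are edge-disjoint. At most $k(2-d_b)$ tails begin at a heavy slot $b$, and at most $2k\le8k(2-d_b)$ begin at a light slot $b$. This gives the second bound. □

**Lemma 11.** *Let $\emptyset\ne U\subseteq L\setminus\{r_1\}$ and $\tau\ge0$. Let $\beta(U,\tau)$ be the number of connections of weight greater than $\tau$ that cross $U$, where those at heavy slots are counted twice. Then there are a set $I_1$ of single modifications and a set $I_2$ of double modifications with*
$$|I_1|+|I_2|\le2h,\qquad 4|I_1|+|I_2|\ge2h-\beta(U,\tau),$$
*each of which offers a connection of weight at most $\tau$ that crosses $U$.*

*Proof.* Let $r_j$ be the first load of $U$, and consider the pairing just after cleaning step $j$. Call the part of a closed trail between two consecutive visits of $r_j$ an *excursion*. Here we mean the closed trails of the pairing, which run through starts and end connections.

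So far, pairs have been changed only at $r_1,\dots,r_j$. Thus the conclusion of Lemma 7 still holds for $r_j$, and at least $h$ excursions contain a load outside $U$. In each of $h$ such excursions, *mark* the first and the last connection that crosses $U$. This gives $2h$ distinct marks.

At this moment, a directed trail visits $r_j$ at most once. Together with its end connection, it therefore meets at most two excursions. Later cleaning steps only split directed trails. Hence every final path or cycle carries at most four marks, counting its end connection.

We assign the marks to modifications as follows.

1. A marked inner connection of weight at most $\tau$ is assigned to the path or cycle that contains it.
2. A marked end connection is assigned to its double modification, if this exists.
3. If it does not exist, the two tails share a load. Their parts from this load onwards form a closed walk together with the end connection. This walk crosses $U$ an even number of times, so one of the tails contains an inner connection that crosses $U$. This connection is at a heavy slot. If its weight is at most $\tau$, we assign the mark to the path that contains it.

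All other marks are lost. A crossing connection of weight greater than $\tau$ can cause the loss of its own mark. If it is at a heavy slot, it can also cause the loss of the mark on the end connection of its path. So at most $\beta(U,\tau)$ marks are lost.

A single modification receives at most four marks, and a double modification at most one. Let $I_1$ and $I_2$ consist of the modifications that receive a mark. □

## 5 A Two-Stage Algorithm

### 5.1 The Complete Algorithm

Put $\theta=1/64$. We sample every single modification with probability $\theta/k$ and every double modification with probability $\theta/(4k)$, pairwise independently.

A sample space of polynomial size suffices for this. There are at most $3kn$ modifications. Label them with distinct elements of the smallest field of characteristic two that has at least $256kn$ elements, and evaluate a random affine function at the labels. The values are uniform and pairwise independent. As $k$ is a power of two, both probabilities can be realized exactly.

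**Algorithm 1**

**Require:** A metric instance.
**Ensure:** A tour.

1. Compute the tour of Lemma 6.
2. Compute the plan $T$, the vector $x$, and the modifications.
3. For every point of the sample space, do the following.
   1. Discard every sampled modification that shares a free slot with another sampled modification. Call the remaining ones *selected*.
   2. Form a graph on $L$ from the links of $T$, with weights $a_b$, and the connections offered by selected modifications, with their weights. Compute a minimum spanning tree $F$, and let $w(F)$ be its weight.
   3. Let $H_1$ consist of the second edges of the links in $F$, the new edges of the connections in $F$, and one copy of the own edge of every slot in $S$ that is used by $F$.
   4. Compute a shortest join $J$ for the odd-degree vertices of $H_1$, and apply Lemma 4 to $H_1+J$.
4. Return the shortest tour found.

The graph $H_1$ is connected and covers all loads, so Step 3.4 is well defined. All steps take polynomial time.

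### 5.2 Analysis

Let $\nu_r$ be the number of selected modifications that visit the load $r$, and let $m_r$ be the length of the edge of $M$ at $r$.

**Lemma 12.** *The tour computed in Step 3.4 has length at most*
$$2m+\sum_{\Gamma\text{ selected}}\hat c(\Gamma)+\sum_{r\in L}\binom{\nu_r}{2}m_r+w(F)+\frac{\mathrm{OPT}}{2(1-\sigma)}.$$

*Proof.* Let $f$ arise from $2M$ by applying all selected modifications. Every load still has degree 2. The degree of a slot in $S$ does not increase. A free slot is used by at most one selected modification, so its degree is at most 2. Hence $f$ satisfies the assumptions of Lemma 4.

Let $Z$ be the multiset of new edges of the selected modifications, and let $A_F$ be the set of second edges of the links in $F$. Then $H_1\le M+Z+A_F$. Moreover, $f$ is the sum of $Z$ and the vector with value $2-\nu_r$ on the edge of $M$ at $r$. So the bound of Lemma 4 is at most
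$$\sum_{r\in L}\max\{1,|2-\nu_r|\}\,m_r+c(Z)+c(A_F)+c(J).$$
For all integers $\nu\ge0$ we have $\max\{1,|2-\nu|\}\le2-\nu+\binom\nu2$. By Lemma 10, the first two terms are therefore bounded by the first three terms of the claim.

It remains to bound $c(J)$. Let $S'$ be the set of slots at which $F$ uses an inner connection. Every slot outside $S'$ has degree 0 or 2 in $H_1$. Let $y$ be the vector $x/(2(1-\sigma))$, increased by $1-d_b/2$ on the second edge of every $b\in S'$.

Consider a cut with an odd number of odd-degree vertices on each side. If it separates two loads, then its $y$-value is at least 1 by the cut property of $x$. Otherwise, one side consists of slots only and contains some $b\in S'$. The cut then contains $\delta(b)$, and $y(\delta(b))\ge d_b/2+(1-d_b/2)=1$. As in [Wol80], the theorem of Edmonds and Johnson gives
$$c(J)\le c(y)\le\frac{\mathrm{OPT}}{2(1-\sigma)}+\sum_{b\in S'}p_b.$$
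Finally, $c(A_F)+\sum_{b\in S'}p_b\le w(F)$. □

**Lemma 13.** *We have $\mathbb E[w(F)]\le(1-0.00185)\,t$.*

*Proof.* For $\tau\ge0$, call the components of the links with $a_b\le\tau$ *clusters*. Let $N(\tau)$ be the number of clusters that do not contain $r_1$. Since $T$ is connected, $N(\tau)\le|\{b\in S:a_b>\tau\}|$, and so
$$\int_0^\infty N(\tau)\,d\tau\le t.\tag{3}$$

Let $\Lambda(\tau)$ be the sum of $\beta(U,\tau)$ over these $N(\tau)$ clusters. There are $kd_b$ connections at $b\in S$, and each crosses at most two clusters. We have $d_b(1-d_b/2)\le1/2$ for all slots, and $2d_b(1-d_b/2)\le7/16$ for heavy slots. Therefore
$$\int_0^\infty\Lambda(\tau)\,d\tau\le2k\sum_{b\text{ light}}d_bp_b+4k\sum_{b\text{ heavy}}d_bp_b\le kt.\tag{4}$$

Fix one of the $N(\tau)$ clusters $U$, and take $I_1$ and $I_2$ from Lemma 11. Let $s$ be the sum of the sampling probabilities of these modifications. Then
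$$\frac{\theta}{4k}\bigl(2h-\beta(U,\tau)\bigr)\le s\le2\theta.$$
A free slot is used by at most $2k$ single and $k$ double modifications, whose probabilities sum to at most $9\theta/4$. By pairwise independence, a sampled modification is thus selected with conditional probability at least $1-9\theta/4$. By inclusion and exclusion, some member of $I_1\cup I_2$ is selected with probability at least
$$s\,(1-9\theta/4)-s^2/2\ge s\,(1-13\theta/4).$$
In this case, an offered connection of weight at most $\tau$ joins $U$ to another cluster.

If this happens for $z$ clusters, the number of components drops by at least $z/2$. Let $K(\tau)$ be the number of components formed by the edges of weight at most $\tau$ in the graph of Step 3.2. With $\gamma=\theta(1-13\theta/4)/8$, we obtain
$$\mathbb E[K(\tau)-1]\le\bigl(1-2\gamma(1-\sigma)\bigr)N(\tau)+\frac{\gamma}{k}\Lambda(\tau).$$
A minimum spanning tree satisfies $w(F)=\int_0^\infty(K(\tau)-1)\,d\tau$. By (3) and (4), it follows that $\mathbb E[w(F)]\le(1-\gamma(1-2\sigma))\,t$. As $\gamma=243/131072$ and $\sigma\le10^{-6}$, we have $\gamma(1-2\sigma)>0.00185$. □

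*Proof of Theorem 2.* If $\eta\ge\mathrm{OPT}/2500$, the tour of Lemma 6 is short enough. So assume $\eta<\mathrm{OPT}/2500$.

We take expectations in Lemma 12. By Lemma 10, the expected sum of the values $\hat c(\Gamma)$ is at most $3\theta\eta\le0.047\,\eta$. A load lies on $2k$ single and at most $2k$ double modifications, whose probabilities sum to at most $5\theta/2$. Pairwise independence gives
$$\mathbb E\binom{\nu_r}{2}\le\frac{25\theta^2}{8}<0.00077.$$
Together with Lemma 13, the expected length of the tour is at most
$$
\begin{aligned}
&2.00077\,m+0.99815\,t+0.047\,\eta+0.500001\,\mathrm{OPT}\\
&\quad=0.99815\,c(T)+1.00262\,m+0.047\,\eta+0.500001\,\mathrm{OPT}.
\end{aligned}
$$
Now insert (2). The coefficient of $\mathrm{ex}(T)$ is $1.00262-1.1\cdot0.99815<0$, so this term can be dropped. What remains is at most
$$1.9995\,\mathrm{OPT}+0.65\,\eta\le1.99976\,\mathrm{OPT}\le(2-1/5000)\,\mathrm{OPT}.$$
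The best point of the sample space is at least as good as the average. □

## 6 Model Extensions

We now pass from closed tours to schedules that start at the depot. Put $\varepsilon=1/5000$, and let $D$ be the largest distance in $L\cup P\cup\{o\}$.

### 6.1 An Unknown Number of Buses

The tour of Theorem 2 does not depend on $B$. It can therefore be fixed before the number of available buses is known. We cut it as in [FHK78].

**Theorem 14.** *For metric travel times, one can compute in polynomial time a tour with the following property. For every $B$, deleting at most $B$ of its return trips and adding trips from the depot gives a schedule with evacuation time at most $(2-\varepsilon)C^*+4D$, where $C^*$ is the optimum for $B$ buses.*

*Proof.* Take an optimal schedule, remove the depot, and join the end of each route to the beginning of the next. This shows $\mathrm{OPT}\le B(C^*+D)$. So the tour of Theorem 2 has length $\ell\le(2-\varepsilon)B(C^*+D)$.

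Traverse the tour once, starting at a load, and divide the time into $B$ intervals of length $\ell/B$. Each bus serves the loads that are picked up in one interval. It needs at most $D$ to reach its first load, at most $\ell/B$ to continue to its last load, and at most $D$ to deliver that load. □

In particular, the ratio is below 2 whenever $C^*>20000\,D$. Every load keeps its shelter when the number of buses changes.

### 6.2 A Single Bus

**Theorem 15.** *For metric travel times and $B=1$, a schedule with evacuation time at most $(2-1/15000)\,C^*$ can be computed in polynomial time.*

*Proof.* By enumeration, we may assume that we know the first load $r$, the last load $r'$ and the last slot $b$ of an optimal route. Write $C^*=c_{or}+\ell$. We construct two ways to serve all loads starting at $r$.

First, closing the optimal route gives $\mathrm{OPT}\le\ell+c_{rb}$. So Theorem 2 yields a solution of length at most $(2-\varepsilon)(\ell+c_{rb})$.

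Second, use matroid intersection to find a shortest set of $n-1$ links that connects the loads and has distinct slots other than $b$. Adding the edge $r'b$ gives a tree $Y$ with $c(Y)\le\ell$. Root it at $b$, and let $\Pi$ be its path from $r$ to $b$. Form a directed multigraph as follows.

- Take each edge of $\Pi$ once, directed from the load to the slot.
- Take every other edge between a load and its parent slot twice, directed to the slot.
- Take each remaining edge of $Y$ once in each direction.
- Add one further arc $(r,b)$.

Every load has net outflow 2, and every slot of $Y$ has net inflow 2. By Lemma 3, we obtain a tour on which $r$ and $b$ are consecutive. Deleting this edge leaves a solution of length at most $2c(Y)-c(\Pi)\le2\ell-c_{rb}$.

If $c_{rb}\ge\varepsilon\ell/3$, the second solution has length at most $(2-\varepsilon/3)\ell$. Otherwise the first one has. Adding the trip from $o$ to $r$ proves the claim. □

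### 6.3 Short Evacuations

If every bus makes only a few trips, the additive term in Theorem 14 dominates. For this case we record an elementary bound.

**Theorem 16.** *For metric travel times and every $B$, a schedule with evacuation time at most $5C^*$ can be computed in polynomial time.*

*Proof.* Call an edge $rb$ *admissible* if $c_{or}+c_{rb}\le C^*$. There are at most $|E|$ possibilities for the set of admissible edges, and we try them all. The loaded trips of an optimal schedule are admissible. So a shortest admissible matching $M'$ that covers $L$ has length at most $BC^*$.

A minimum spanning tree on $L\cup\{o\}$ also has length at most $BC^*$. Doubling and shortcutting it gives a cyclic order of the loads of length at most $2BC^*$. Insert after each load its slot in $M'$. The resulting tour has length at most $4BC^*$.

Traverse this tour once, starting at a load, and divide the time into $B$ equal intervals. Each bus serves the loads that are delivered in one interval. By admissibility, it completes its first delivery by time $C^*$. Its last delivery follows at most $4C^*$ later. □

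## 7 Conclusion and Further Research

We considered bus evacuation with true return trips, metric travel times and arbitrary shelter capacities. We obtained factors below 2 for closed tours and for one bus. For every fleet, a factor below 2 holds up to four times the largest distance, and the factor 5 holds without an additive term. The improvement over 2 is small and the multigraph of Section 4 is large, so Algorithm 1 is of theoretical interest. We did not test it computationally.

Several questions remain open. Can closed tours be approximated within $3/2$, as for the traveling salesman problem? Can the additive term be removed for a fixed number of buses? How far can the factor 5 be lowered for arbitrary fleets? Finally, Theorem 14 covers only an uncertain number of buses. It would be interesting to obtain comparable guarantees for the uncertain demands of [GDT13], together with a bound on the number of modified trips.

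## References

[AH92] S. Anily and R. Hassin. The swapping problem. *Networks*, 22(4):419–433, 1992.

[BFJ95] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8(2):155–178, 1995.

[BGJS99] J. Bang-Jensen, H. N. Gabow, T. Jordán, and Z. Szigeti. Edge-connectivity augmentation with partition constraints. *SIAM Journal on Discrete Mathematics*, 12(2):160–207, 1999.

[Bis11] D. R. Bish. Planning for a bus-based evacuation. *OR Spectrum*, 33:629–654, 2011.

[BN23] J. Blauth and M. Nägele. An improved approximation guarantee for prize-collecting TSP. In *Proceedings of STOC*, 2023.

[Chr76] N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.

[CM99] P. Chalasani and R. Motwani. Approximating capacitated routing and delivery problems. *SIAM Journal on Computing*, 28(6):2133–2149, 1999.

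[EJ73] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[FHK78] G. N. Frederickson, M. S. Hecht, and C. E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing*, 7(2):178–193, 1978.

[FKTV98] A. Frank, B. Korte, E. Triesch, and J. Vygen. On the bipartite travelling salesman problem. Technical report, University of Bonn, 1998.

[GDT13] M. Goerigk, K. Deghdak, and V. T'Kindt. A two-stage robustness approach to evacuation planning with buses. Preprint, October 2013.

[GG14] M. Goerigk and B. Grün. A robust bus evacuation model with delayed scenario information. *OR Spectrum*, 36:923–948, 2014.

[GGH13] M. Goerigk, B. Grün, and P. Heßler. Branch and bound algorithms for the bus evacuation problem. *Computers & Operations Research*, 40(12):3010–3020, 2013.

[HZ26] J. He and G. Zhang. A better approximation algorithm for $k$-delivery traveling salesman problem. arXiv:2611.40818, 2026.

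[Lov79] L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.

[PS18] L. L. C. Pedrosa and R. C. S. Schouery. Approximation algorithms for the bus evacuation problem. *Journal of Combinatorial Optimization*, 36:131–141, 2018.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Ser78] A. I. Serdyukov. On some extremal walks in graphs (in Russian). *Upravlyaemye Sistemy*, 17:76–79, 1978.

[Win89] Z. Win. On the windy postman problem on Eulerian graphs. *Mathematical Programming*, 44:97–112, 1989.

[Wol80] L. A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, 13:121–134, 1980.
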